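# The Exact Adversary Tolerance of Signed Directional Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FAR-SIGN (Paul et al., 2026), every worker owns $m$ fixed directions, and the server moves the model using only the signs of the estimated directional derivatives. We ask what fraction of adversarial workers *any* method can tolerate with this information. For Gaussian dictionaries, every $m\ge4$ and every dimension $d\ge2$, the threshold is exactly $(1-z^m)/2$, where $z\in(0,1/2)$ solves $2(1-2z)^m+z^m=1$. Thus four signs per worker withstand $49.99\%$ adversaries. The gap to one half is $\big((\ln2+o(1))/(2m)\big)^m$, and in high dimension no dictionary improves the constant $\ln 2$. Below the threshold, a fully asynchronous method attains the rates $T^{-1/4}$ with first-order feedback and $T^{-1/6}$ with zeroth-order feedback. With a structured dictionary, it needs $O(d)$ workers and polynomial time per update.

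## 1 Introduction

A sign costs one bit, and a faulty worker cannot make it large. When every worker reports all $d$ coordinate signs of its gradient, majority vote tolerates any adversarial minority [2, 14].

Paul et al. [13], building on [9], give each worker $w$ a fixed dictionary $A^{(w)}\in\mathbb R^{d\times m}$, where $m$ may be far smaller than $d$. Their method, FAR-SIGN, steps along these directions according to the signs of averaged directional derivatives. Its analysis uses the $\ell_1$-decoding condition of [6]: for every possible adversarial set $S$,
$$\sum_{w\notin S}\|A^{(w)\top}g\|_1>\sum_{w\in S}\|A^{(w)\top}g\|_1\qquad\text{for all }g\ne0.\tag{1}$$
For large Gaussian dictionaries with $m=1$, this holds up to the adversarial fraction $0.239$ [5, 10]. Increasing $m$ helps slowly. The summands have mean of order $m$ and fluctuations of order $\sqrt m$, so the largest $1/2-c/\sqrt m$ fraction already carries half the total.

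It is natural to ask how much of this loss is forced by the signs themselves. With exact real-valued reports, one direction per worker suffices to approach one half [6]. The results we know on corrupted signs, such as [12, 15], bound the estimation error when individual bits are flipped. Here whole workers are corrupted, and the server needs only a descent direction, a criterion close to the angular breakdown point of [19].

**Table 1: Tolerable adversarial fraction when the number of workers is large.**

| Method | Dictionary | Signs per worker | Fraction |
|---|---|---|---|
| Majority vote [2, 14], FAR-SIGN [13] | identity | $d$ | $1/2$ |
| FAR-SIGN under (1) | Gaussian | $1$ | $0.239$ |
| FAR-SIGN under (1) | Gaussian | $m$ | at most $1/2-c/\sqrt m$ |
| **Best method (Thm. 2.1)** | Gaussian | $m\ge4$ | exactly $(1-z^m)/2$ |
| **Best method (Thm. 2.3)** | best, as $d\to\infty$ | $m$ | $\frac12-\big(\frac{\ln2+o(1)}{2m}\big)^m$ |

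Our **main contributions** are as follows.

1. **Exact threshold.** We determine the tolerance of Gaussian dictionaries for every $m\ge4$. It does not depend on the dimension. For $m=2,3$ we obtain upper and lower bounds.
2. **A limit for all dictionaries.** In high dimension, tolerating a fraction $1/2-\gamma$ takes $(1+o(1))\log(1/\gamma)/\log\log(1/\gamma)$ signs per worker. Condition (1) requires order $\gamma^{-2}$ Gaussian directions.
3. **Convergence rates.** Our method, HULL-SIGN, works up to the threshold with the rate exponents of FAR-SIGN.
4. **Efficient decoding.** A structured dictionary with $O(d)$ workers reaches the same threshold in polynomial time.

## 2 Problem Setup, Proposed HULL-SIGN Algorithm, and Main Results

### 2.1 Problem Setup

A server minimizes $f:\mathbb R^d\to\mathbb R$, with $d\ge2$, using $N$ workers. An unknown set $\mathcal A$ of them is adversarial. Worker $w$ owns the columns $a_1^{(w)},\dots,a_m^{(w)}$ of $A^{(w)}$, where $m\ge2$. Honest feedback along a direction $a$ is an estimate of $a^\top\nabla f(x)$ or of $[f(x+\lambda a)-f(x-\lambda a)]/(2\lambda)$.

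A method is *sign-based* if it observes only signs of nonnegative combinations of the past feedback of a single worker-direction pair. It may be randomized, choose its query points freely, and remember everything. As in the set-valued sign map of [13], a zero may be observed as either sign. In formulas we put $\operatorname{sign}(0)=1$.

We say that $q$ adversaries *break* a dictionary if the following holds for every sign-based method and every horizon. There are a convex, coercive, $1$-smooth $f\in C^2$ with $f(0)-\inf f\le1$ and an attack by at most $q$ workers for which, even with noiseless feedback, the output $\hat x$ satisfies
$$\mathbb E\|\nabla f(\hat x)\|\ge1/7.$$
A broken dictionary therefore admits no uniform convergence rate.

### 2.2 Proposed HULL-SIGN Algorithm

Let $\sigma_w(g)=\operatorname{sign}(A^{(w)\top}g)\in\{\pm1\}^m$. A *report* $s$ consists of one vector $s_w\in\{\pm1\}^m$ for each worker. The gradient directions that could have produced it form the set
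$$C_r(s)=\{g:\ \|g\|=1,\ \sigma_w(g)\ne s_w\text{ for at most }rN\text{ workers}\}.$$
A map $\Psi$ from reports to the unit ball is a *decoder of radius $r$ and margin $\mu$* if $\langle\Psi(s),g\rangle\ge\mu$ whenever $g\in C_r(s)$.

The *hull decoder* finds the point $v$ of least norm in the closed convex hull of $C_r(s)$ and returns $v/\|v\|$. It returns $0$ if $C_r(s)$ is empty or $v=0$. By the projection inequality, $\langle\Psi(s),g\rangle\ge\|v\|$ on $C_r(s)$.

> **Algorithm 1 (HULL-SIGN).** Input: stepsizes $\alpha,\beta$, a decoder $\Psi$, and $x_0$. Set $y_0=0$. For $n\ge0$:
> 1. Receive one estimate $Y$, from some worker $w$ along its direction $i$.
> 2. Set $x_{n+1}=x_n-\alpha\,\Psi(\operatorname{sign}y_n)$ and send it to $w$.
> 3. Set $y_{n+1}^{(w)}(i)=(1-\beta)y_n^{(w)}(i)+\beta Y$, and keep the other entries.

**Key features.** The averages $y_n$ are those of FAR-SIGN, and the server never waits for a worker. The difference is that each step uses all stored signs jointly, which costs more computation.

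### 2.3 Main Results: Thresholds, Convergence Rates, and Efficient Decoding

**Assumption 1 (Objective).** The function $f$ is $L$-smooth and bounded below.

**Assumption 2 (Feedback).** The pair arriving at time $n$ is uniform and independent of the past. An honest estimate along $a$ equals $a^\top\nabla f(x_{n-\tau_n})+b_n+\zeta_n$. Here $|b_n|\le B$ and $\tau_n\le\tau$ with $\mathbb E\tau<\infty$. Given the past and the arriving pair, $\zeta_n$ has mean zero and variance at most $\varsigma^2$.

Unit vectors $g_0,\dots,g_3$ and a $d\times m$ matrix $A$ induce a partition of $\{0,1,2,3\}$, in which $i\sim j$ when $\operatorname{sign}(A^\top g_i)=\operatorname{sign}(A^\top g_j)$. When $A$ has independent standard normal entries, we call this the *Gaussian partition*.

**Assumption 3 ($\epsilon$-regular dictionary).**

- (i) For any four unit vectors, the law of the partition induced by a uniformly random worker is within total variation distance $\epsilon$ of the law of the Gaussian partition.
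- (ii) For every unit $g$, at most $2\epsilon N$ workers have $\min_i|\langle a_i^{(w)},g\rangle|\le\epsilon/m$.

A Gaussian dictionary is $\epsilon$-regular with high probability once $N\ge C\epsilon^{-2}d\log m$ (Lemma A.1).

Let $z_m$ be the root in $(0,1/2)$ of $2(1-2z)^m+z^m=1$, which is unique by convexity. Put
$$\rho_m=(1-2z_m)^m=\tfrac12(1-z_m^m).$$
Set $r_m=\rho_m$ for $m\ge4$, and set $r_3=0.495$ and $r_2=5/12$.

**Theorem 2.1 (Exact threshold).** *Let the dictionary be $\epsilon$-regular.*

*(a) If $4\epsilon\le\gamma<r_m$, then for every report $s$, each point of $\operatorname{conv}C_{r_m-\gamma}(s)$ has norm at least $\gamma/(2m)$. Hence the hull decoder of radius $r_m-\gamma$ has margin $\gamma/(2m)$.*

*(b) Any $q\ge(\rho_m+\epsilon)N$ adversaries break the dictionary.*

**Remark 2.2.** The two parts match for $m\ge4$. Numerically,
$$\rho_2\approx0.4887,\qquad\rho_3\approx0.49945,\qquad\rho_4\approx\tfrac12-2.0\cdot10^{-5},\qquad\rho_5\approx\tfrac12-5.7\cdot10^{-7}.$$
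Returning an arbitrary element of $C_r(s)$ works only up to $r=\frac12(1-2^{-m})$. Near $\rho_m$, the set $C_r(s)$ can contain almost opposite vectors. The gradient direction then cannot be estimated, yet a common descent direction exists.

**Theorem 2.3 (Arbitrary dictionaries).** *Let $0<\kappa<\ln2$, $m\ge m_0(\kappa)$ and $d\ge d_0(m,\kappa)$. For every $N$, every dictionary is broken by any*
$$q\ge\tfrac12\Big(1-\big(\tfrac{\kappa}{2m}\big)^m\Big)N$$
*adversaries.*

**Remark 2.4.** Since $2mz_m\to\ln2$, Theorems 2.1 and 2.3 identify the same constant. Solving for $m$ gives the number of signs stated in the introduction.

**Theorem 2.5 (Rates).** *Suppose Assumptions 1–3 hold, $\Psi$ has radius $r$ and margin $\mu>0$, and $|\mathcal A|\le(r-3\epsilon)N$. For $0<\alpha\le\beta\le1$,*
$$\frac1T\sum_{n<T}\mathbb E\|\nabla f(x_n)\|\le C\Big(\frac1{\alpha T}+\frac\alpha\beta+\varsigma\sqrt\beta+B\Big).$$
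*The constant depends only on the dictionary, $\epsilon$, $\mu$, $L$, $\mathbb E\tau$ and $f(x_0)-\inf f$.*

**Remark 2.6.** For the three feedback models of [13] and a fixed horizon $T$, this gives the following rates.

| Feedback | $(B,\varsigma)$ | $(\alpha,\beta,\lambda)$ | Rate |
|---|---|---|---|
| First-order | $(0,O(1))$ | $(T^{-3/4},T^{-1/2},-)$ | $T^{-1/4}$ |
| Zeroth-order | $(O(\lambda),O(1/\lambda))$ | $(T^{-5/6},T^{-2/3},T^{-1/6})$ | $T^{-1/6}$ |
| Zeroth-order, coupled noise | $(O(\lambda),0)$ | $(T^{-1/2},1,T^{-1/2})$ | $T^{-1/2}$ |

**Theorem 2.7 (Efficient decoding).** *For $0<\gamma<r_m$, there is a $(\gamma/8)$-regular dictionary with $N\le(m/\gamma)^{O(1)}d$ that has a decoder of radius $r_m-\gamma$ and margin $\gamma/(8m)$. The decoder uses one symmetric $d\times d$ eigendecomposition and $C(m,\gamma)d^3$ further arithmetic operations.*

## 3 Outline of Proofs of Main Results

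### 3.1 Proof of Theorem 2.1

*Step 1 (The attack).* Take a pole $p$, and two vectors $g_\pm$ on opposite sides of it at angle $\pi z_m$. The attack reports their common signs wherever they agree, and the signs of $-p$ elsewhere. Each of $g_+,g_-,-p$ then explains all but a fraction $\rho_m$ of the workers. The three vectors have no common descent direction.

*Step 2 (Two clusters).* Conversely, suppose $0\in\operatorname{conv}C_r(s)$ with $r<\rho_m$. Every candidate explains a majority of the workers. This forces the candidates into two nearly antipodal clusters.

*Step 3 (One cluster is small).* Very few workers can split both clusters, so one cluster is almost a point.

*Step 4 (The other is too large).* The second cluster surrounds the antipode of the first, so it contains a triangle of large perimeter. Too few workers give the same signs at all three vertices.

### 3.2 Proofs of the Remaining Theorems

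For Theorem 2.3, we put the directions in isotropic position and run the attack in a random plane. Either most workers behave almost like Gaussian ones, or many have nearly dependent directions, which helps the attacker. Theorem 2.5 follows the analysis of normalized momentum in [3]. For Theorem 2.7, we arrange that agreement with a report depends essentially on a bounded number of coordinates, which an eigendecomposition finds.

## 4 Conclusion and Future Work

A few signs per worker give almost the resilience of full majority vote, and the remaining gap decays faster than exponentially in $m$.

We have not proved that $\rho_m$ is the threshold for $m=2,3$, although we expect it. Theorem 2.3 establishes the optimality of Gaussian dictionaries only up to a factor $e^{o(m)}$ in the gap. The constants in Theorem 2.7 are very large, and a practical decoder remains to be found.

## Appendix A Mathematical Preliminaries

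We use the following known results.

- **VC inequality [18].** For a class of events of VC dimension $D$, the expected largest deviation between frequency and probability in $N$ independent samples is at most $C\sqrt{D/N}$.
- **Forster [7].** Suppose $a_1,\dots,a_M\in\mathbb R^d$, $M\ge d$, and any $d$ of them are independent. After a common invertible linear map and normalization to unit length, they satisfy $\sum_ja_ja_j^\top=(M/d)I$.
- **Restricted invertibility [17].** For $0<\varepsilon<1$, an $m\times m$ orthogonal projection of rank $n$ has a principal submatrix of order $\lfloor(1-\varepsilon)^2n\rfloor$ with least eigenvalue at least $\varepsilon^2n/m$.
- **Anderson [1].** Translating a symmetric convex set does not increase its centered Gaussian measure.
- **Gaussian concentration [18].** A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A standard Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$.

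The next lemma is a variant of the uniform tessellation property of [16].

**Lemma A.1.** *For i.i.d. worker matrices, the frequencies of the events in Assumption 3 deviate from their probabilities by a supremum whose expectation is at most $C\sqrt{d\log m/N}$.*

*Proof.* Whether a given matrix belongs to such an event is determined by the signs of at most $4m$ affine functions of at most $4d$ parameters. There are boundedly many event types. By Sauer's lemma, $n\ge 2d$ matrices admit at most $(Cnm/d)^{4d+1}$ membership patterns. The VC dimension is therefore $O(d\log m)$. ∎

## Appendix B Proof of the Exact Threshold (Theorem 2.1)

For unit vectors, let $\delta(g,h)=\angle(g,h)/\pi$ and $c(g,h)=1-\delta(g,h)=\delta(-g,h)$. Write $\delta_{ij}$ and $c_{ij}$ for the values at $(g_i,g_j)$, and $\mathrm{per}$ for the $\delta$-perimeter of a triple.

A Gaussian hyperplane separates $g$ from $h$ with probability $\delta(g,h)$. A hyperplane that splits a triple separates exactly two of its pairs. Hence, in the Gaussian partition,
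$$\mathbb P(i\sim j)=c_{ij}^m,\qquad\mathbb P(1\sim2\sim3)=(1-\mathrm{per}/2)^m.$$

### B.1 Feasible Quadruples

Call $(g_0,\dots,g_3)$, with repetitions allowed, *$r$-feasible* if some probability space carries its Gaussian partition and events $E_j$ such that
$$\mathbb P(E_j)>1-r,\qquad E_i\cap E_j\subseteq\{i\sim j\}.$$
Bonferroni's inequality gives
$$c_{ij}^m>1-2r,\tag{F1}$$
$$c_{01}^m+c_{02}^m+c_{12}^m>2-3r.\tag{F2}$$

Now let $r=\rho=\rho_m$ and $z=z_m$, so that (F1) reads $c_{ij}>z$. Using extra randomness, shrink each $E_j$ to probability exactly $1-\rho$. Then
$$\mathbb P(E_i^c\cap E_j^c)=2\rho-1+\mathbb P(E_i\cap E_j)\le c_{ij}^m-z^m.$$
This yields two further inequalities:
$$\big(1-\tfrac12\mathrm{per}(g_1,g_2,g_3)\big)^m\ge\rho-\sum_{j=1}^3(c_{0j}^m-z^m),\tag{F3}$$
$$\mathbb P(0\not\sim1,\ 2\not\sim3)\le\sum_{i\in\{0,1\}}\sum_{j\in\{2,3\}}(c_{ij}^m-z^m).\tag{F4}$$
For (F3), note that on $E_0^c$ either all of $E_1,E_2,E_3$ hold or some $E_0^c\cap E_j^c$ holds. For (F4), the event on the left forces one of $E_0,E_1$ and one of $E_2,E_3$ to fail.

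### B.2 A Perimeter Bound

The following is a three-point relative of Linhart's inequality between mean width and circumradius [11].

**Lemma B.1.** *Let a unit vector $p$ lie in the cone generated by a finite set $H$ of unit vectors. Suppose $\ell\le\delta(h,p)\le0.4$ on $H$, where $0<\ell\le0.1$. Then there are $h_1,h_2,h_3\in H$ such that*
$$\delta(h_1,h_2)\ge\tfrac43\ell,\qquad\mathrm{per}(h_1,h_2,h_3)\ge4\ell+0.7(R-\ell),\quad\text{where }R=\max_i\delta(h_i,p).$$

*Proof.* Write $h=\cos(\pi\ell_h)p+\sin(\pi\ell_h)u_h$, with $u_h\perp p$ a unit vector. Projecting onto $p^\perp$ shows that $0\in\operatorname{conv}\{u_h\}$.

Put $s_{ij}=\|u_{h_i}-u_{h_j}\|/2$. Choose $h_1,h_2$ to maximize $s_{12}$. Then choose $h_3$ with $\langle u_{h_3},u_{h_1}+u_{h_2}\rangle\le0$, which means $s_{13}^2+s_{23}^2\ge1$.

With $\ell_i=\ell_{h_i}$, the spherical law of cosines gives
$$\sin^2\frac{\pi\delta(h_i,h_j)}2=(1-s_{ij}^2)\sin^2\frac{\pi(\ell_i-\ell_j)}2+s_{ij}^2\sin^2\frac{\pi(\ell_i+\ell_j)}2.$$
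Thus $\delta(h_i,h_j)\ge\psi(\frac{\ell_i+\ell_j}2,s_{ij})$, where $\psi(t,s)=\frac2\pi\arcsin(s\sin\pi t)$. For $t\le1/2$, this function increases in both arguments and is convex in $s$.

Let $a=\max(s_{13},s_{23})\in[1/\sqrt2,s_{12}]$ and $b=\sqrt{1-a^2}$. Using the tangents at $s=1$ and $s=0$,
$$\sum_{i<j}\psi(\ell,s_{ij})\ge2\psi(\ell,a)+\psi(\ell,b)\ge4\ell+\tfrac2\pi\tan(\pi\ell)\,[b\cos\pi\ell-2(1-a)]\ge4\ell.$$
The last step uses $1-a=b^2/(1+a)\le(\sqrt2-1)b$ and $\cos\pi\ell>0.95$. The term with $s_{12}$ is the largest of the three, which proves the first claim.

Convexity gives $\psi(\ell,s)\le2\ell s$, so $\sum s_{ij}\ge2$. By the triangle inequality, the two values $s_{ij}$ at any vertex sum to at least $1$. At the vertex with $\ell_i=R$, the first argument of $\psi$ is at least $(R+\ell)/2$, and $(R+\ell)/2\le1/4$. For $t\le1/4$ we have $\partial_t\psi\ge2s\cos\pi t\ge\sqrt2s$. These two sides therefore gain at least $(R-\ell)/\sqrt2$ in total. ∎

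### B.3 The Geometric Statement

**Proposition B.2.** *If every quadruple from a finite set $G$ of unit vectors is $r_m$-feasible, then $0\notin\operatorname{conv}G$.*

*Proof.* Suppose $0\in\operatorname{conv}G$.

**Step 1: A nearly antipodal pair.** Choose $g_0,g_1\in G$ minimizing $c_{01}$. Some $g_2\in G$ has $\langle g_2,g_0+g_1\rangle\le0$, that is, $c_{02}+c_{12}\le1$. Exchanging $g_0$ and $g_1$ if needed, assume $c_{02}\le c_{12}$. With $t=\delta_{12}$, we have $c_{01}\le c_{02}\le\min(t,1-t)$. By (F1) and (F2),
$$t^m>1-2r_m,\qquad\varphi(t):=(1-t)^m+2\min(t,1-t)^m>2-3r_m.$$
The function $\varphi$ is convex on $[0,1/2]$ and decreasing afterwards, with $\varphi(1/2)=3\cdot2^{-m}$.

For $m=2$, the first inequality gives $t>0.4$. Since $\varphi(0.4)=0.68$, we get $\varphi(t)\le3/4=2-3r_2$, a contradiction.

For $m=3$, it gives $t>0.21$. Then $\varphi(t)\le\varphi(0.21)<0.512<2-3r_3$, again a contradiction.

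From now on $m\ge4$. Since $\varphi(0.7/m)\le e^{-0.7}+0.002<1/2$,
$$z<c_{01}\le c_{02}\le\delta_{12}<t_0:=0.7/m.\tag{2}$$

We record two estimates. First,
$$0.318/m<z<0.35/m.$$
The lower bound follows from $1-2z<2^{-1/m}$ and $m(1-2^{-1/m})\ge4(1-2^{-1/4})$. The upper bound follows from $2e^{-0.7}+(0.35/4)^4<1$.

Second, chord slopes of a convex function increase with both endpoints. Hence, for $0\le a\le b$,
$$\frac{b^m-a^m}{m}\le(b-a)\cdot\begin{cases}0.0027&\text{if }ma\le0.35,\ mb\le0.7,\\0.025&\text{if }ma\le0.7,\ mb\le1.5,\\0.0173&\text{if }ma\le0.35,\ mb\le1.5.\end{cases}\tag{3}$$
In each line, if $a'$ and $b'$ denote the stated bounds on $ma$ and $mb$, the constant is at least $(b'/4)^4/(b'-a')$.

**Step 2: Two clusters.** For $g\in G$, let $u=\min\{\delta(g,g_0),\delta(g,g_1)\}$. By (F2) and the triangle inequality,
$$\tfrac12<(1-u)^m+\min(1-u,u+t_0)^m+t_0^m.$$
The right side is convex on $[0.8/m,(1-t_0)/2]$ and decreasing afterwards. At the two endpoints it is below $0.48$ and $0.24$. Hence $u<0.8/m$.

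Thus $G$ is the disjoint union of clusters $H_0$ and $H_1$, where $H_j$ lies within distance $0.8/m$ of $g_j$. Put $\omega=\max_{g\in H_0}\delta(g,g_0)$.

**Step 3: The cluster $H_0$ is small.** We prove the following claim.

*If $h,h'\in G$ satisfy $\delta(h,h')\ge z$ and $c(g_0,h),c(g_0,h')\le z+\xi\le0.7/m$, then $\omega\le\xi/7$.*

Apply (F4) to $(g_0,g,h,h')$, where $\delta(g,g_0)=\omega$. Each Gaussian column separates the first pair with probability $\omega$. It separates the second pair on an event that we may shrink to probability $z$. By inclusion–exclusion and Jensen's inequality, the left side of (F4) is at least
$$\begin{aligned}1-(1-\omega)^m-(1-z)^m+(1-\omega-z)^m&=m(m-1)\int_0^\omega\!\!\int_0^z(1-a-b)^{m-2}\,db\,da\\&\ge m(m-1)\,\omega z\,(1-0.575/m)^{m-2}\ge0.13\,m\omega.\end{aligned}$$
Here we used $(m-1)z\ge0.238$ and $(1-0.575/m)^{m-2}\ge e^{-0.575}>0.56$.

Put $Y=z+\xi$. By (3), the right side of (F4) is at most
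$$4(Y^m-z^m)+2\big((Y+\omega)^m-Y^m\big)\le0.011\,m\xi+0.05\,m\omega.$$
This proves the claim. By (2), the claim applies to $(g_1,g_2)$ with $z+\xi=0.7/m$, and it gives
$$\omega\le0.055/m\le z/5.\tag{4}$$

**Step 4: The cluster $H_1$ contains a large triangle.** Each cluster lies in an open hemisphere. Since $0\in\operatorname{conv}G$, there is therefore a nonzero $v\in\operatorname{conv}H_0$ such that $p=-v/\|v\|$ lies in the cone of $H_1$. From $\langle v,g_0\rangle\ge\cos\pi\omega$ we get $\|v\|\ge\cos\pi\omega$ and $\delta(p,-g_0)\le\omega$.

Let $h\in H_1$. Then $c(g_0,h)\le1.5/m$, so $\delta(h,p)\le0.4$. By (F1),
$$\langle h,p\rangle\le\cos(\pi z)/\cos(\pi\omega).$$
Put $\ell=z-\omega/5$. By (4), $\ell^2+\omega^2\le z^2$. Convexity of $\cos\sqrt x$ on $[0,\pi^2]$ gives
$$\cos(\pi\ell)\cos(\pi\omega)=\tfrac12\big[\cos\pi(\ell+\omega)+\cos\pi(\ell-\omega)\big]\ge\cos\pi z.$$
Hence $\delta(h,p)\ge\ell$.

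Take $h_1,h_2,h_3\in H_1$ from Lemma B.1, and set $\xi=\max_ic(g_0,h_i)-z$. By (F1), $\xi>0$. Since $R-\ell\ge\xi-\omega$,
$$\mathrm{per}\ge4z+0.7\xi-1.5\omega.\tag{5}$$

**Step 5: Contradiction.** Apply (F3) to $(g_0,h_1,h_2,h_3)$. The subtracted sum is at most $3(1.5/m)^m<0.06$. By (3), it is also at most $0.052\,m\xi$. The first bound and $\rho>0.49$ give $(1-\mathrm{per}/2)^{m-1}\ge0.43$.

If $\mathrm{per}>4z$, then $\rho=(1-2z)^m$ and the mean value theorem give
$$0.43\,m\,(\mathrm{per}-4z)/2\le0.052\,m\xi.$$
In every case, therefore, $\mathrm{per}\le4z+0.25\xi$. With (5), this yields $\xi\le10\omega/3$.

By (4), we now have $z+\xi\le0.7/m$ and $\delta(h_1,h_2)\ge4\ell/3\ge z$. The claim of Step 3 applies to $(h_1,h_2)$ and gives $\omega\le\xi/7$. Thus $\xi\le10\xi/21$, which contradicts $\xi>0$. ∎

### B.4 Proof of Part (a)

Suppose $\|v\|<\gamma/(2m)$ and $v\in\operatorname{conv}F$ for a finite set $F\subseteq C_{r_m-\gamma}(s)$. Let $G=\{(g-v)/\|g-v\|:g\in F\}$. Then $0\in\operatorname{conv}G$.

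Each point has moved a distance at most $\arcsin(\|v\|)/\pi\le\gamma/(4m)$. By regularity, its signs have changed on at most a fraction $\gamma/4+\epsilon$ of the workers. Hence $G\subseteq C_{r_m-\gamma/2}(s)$.

Given four points of $G$, draw a uniform worker $w$. Couple its partition with the Gaussian partition so that they differ with probability at most $\epsilon$. Let $E_j$ be the event that the partitions coincide and $\sigma_w(g_j)=s_w$. Then $\mathbb P(E_j)\ge1-r_m+\gamma/4$, and $E_i\cap E_j\subseteq\{i\sim j\}$. Every quadruple is thus $r_m$-feasible, contradicting Proposition B.2. ∎

### B.5 Proof of Part (b)

Call a dictionary *$q$-confusable* if there are a report $s$ and unit vectors $g_0,g_+,g_-$ with two properties:

- The origin lies in $\operatorname{conv}\{g_0,g_+,g_-\}$.
- For each of these vectors $g$, all but at most $q$ workers satisfy $s_w(i)\langle a_i^{(w)},g\rangle\ge0$ for every $i$.

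**Lemma B.3.** *A $q$-confusable dictionary is broken by $q$ adversaries.*

*Proof.* Run the method with every observed sign taken from $s$. Choose $R$ so that, with probability at least $6/7$, all evaluation points and the output lie in $[-R,R]^d$. Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(t)=\min\{3/4,(|t|-R)_+\}$. For $j\in\{0,+,-\}$, let
$$f_j(x)=\log\big(1+e^{\langle g_j,x\rangle}\big)+\sum_{l=1}^d\chi(x(l)).$$
These functions are convex, coercive, $C^2$ and $1$-smooth, with $f_j(0)-\inf f_j\le\log2$.

Inside the cube, every derivative or finite difference of $f_j$ along $a$ has the sign of $\langle a,g_j\rangle$. Let the exceptional workers for $g_j$ be adversarial and always send $s_w(i)$. Resolve ties according to $s$. On the event above, the run on each $f_j$ coincides with the reference run.

Every $x$ satisfies $\max_j\langle g_j,x\rangle\ge0$, so $\sum_j\|\nabla f_j(x)\|\ge1/2$ on the cube. Some $j$ therefore has $\mathbb E\|\nabla f_j(\hat x)\|\ge\frac13\cdot\frac12\cdot\frac67=\frac17$. ∎

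Take $g_0=-e_1$ and $g_\pm=\cos(\pi z_m)e_1\pm\sin(\pi z_m)e_2$. In their Gaussian partition, the three vectors almost surely do not lie in one block. The block $\{+,-\}$ has probability $\rho_m$. Each of $\{0,+\}$ and $\{0,-\}$ has probability $z_m^m$.

Let $s_w=\sigma_w(g_+)$ when worker $w$ induces the block $\{+,-\}$, and let $s_w=\sigma_w(g_0)$ otherwise. The Gaussian mismatch probability is $\rho_m$ for $g_0$. It is $1-\rho_m-z_m^m=\rho_m$ for each of $g_\pm$. Mismatch is determined by the partition, so regularity bounds each mismatch fraction by $\rho_m+\epsilon$. Lemma B.3 completes the proof. ∎

## Appendix C Proof for Arbitrary Dictionaries (Theorem 2.3)

### C.1 Two Gaussian Estimates

**Lemma C.1.** *For every $\varepsilon\in(0,1/2)$ there is $\eta>0$ such that the following holds for all large $m$. Let $\Sigma$ be an $m\times m$ correlation matrix, and let $U,Z\sim N(0,\Sigma)$ be independent. Call $\Sigma$ degenerate if more than $\varepsilon m$ of its eigenvalues are at most $\eta^2$.*

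*(a) For $0<t\le1/m$, the probability $P=\mathbb P(|U_i|\le t|Z_i|\ \forall i)$ is at least $(2te^{-\varepsilon}/\pi)^m$. If $\Sigma$ is degenerate, then $P\ge(2t)^m$.*

*(b) Suppose $\Sigma$ is not degenerate, $0<\lambda\le1$ and $\phi=\pi\lambda/(2m)$. Then $\mathbb P(|U_i|>|Z_i|\tan\phi\ \forall i)\ge e^{-\lambda}-4\varepsilon$.*

*Proof of (a).* Take $\eta=2^{-K}$, with $K$ large in terms of $\varepsilon$. Let $\Gamma\sim N(0,I_m)$ be independent of $U$ and $Z$, and let $\Delta=\det(\Sigma+\eta^2I)$.

By Anderson's inequality, replacing $U$ by $U+\eta\Gamma$ does not increase $P$. The new vector has density at least $(2\pi)^{-m/2}\Delta^{-1/2}e^{-\|y\|^2/(2\eta^2)}$ at $y$. Integrating over the box gives
$$P\ge\frac{(t\sqrt{2/\pi})^m}{\sqrt\Delta}\,\mathbb E\Big[e^{-t^2\|Z\|^2/(2\eta^2)}\prod_i|Z_i|\Big]\ge\frac{(t\sqrt{2/\pi})^m}{\sqrt\Delta}\,e^{-1/\eta^2}\,\mathbb E\prod_i|Z_i|.\tag{6}$$
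For the second inequality, write $Z=\Sigma^{1/2}v$ with $v$ standard Gaussian, and use $\|Z\|^2\le m\|v\|^2$. Rescaling $v$ produces the factor $(1+mt^2/\eta^2)^{-m}\ge e^{-1/\eta^2}$.

Suppose $\Sigma$ is degenerate. Applying $x\le e^{x-1}$ to the remaining eigenvalues gives $\Delta\le(2\eta^2)^{\varepsilon m}e^m$. Jensen's inequality and $\mathbb E\log|Z_i|>-1$ give $\mathbb E\prod|Z_i|\ge e^{-m}$. So (6) is at least $(2t)^m$ when $K$, and then $m$, is large.

For general $\Sigma$, we have
$$\mathbb E\prod_i(|Z_i|+\eta)\ge\mathbb E\prod_i|Z_i+\eta\Gamma_i|\ge(2/\pi)^{m/2}\sqrt\Delta.\tag{7}$$
The second inequality follows by successive conditioning. Indeed, $\mathbb E|a+b\Gamma_1|\ge|b|\sqrt{2/\pi}$, and the conditional variances multiply to $\Delta$.

It remains to remove $\eta$ from the left side of (7). Let $\mathcal B=\{2^{-1},\dots,2^{-K}\}$, and for $b\in\mathcal B$ define $\Lambda_b(x)=\mathbb E\log|\sqrt{1-b^2}\,x+b\Gamma_1|$. We claim that, for an absolute constant $C$,
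$$\sum_{b\in\mathcal B}\big[\log(|x|+\eta)-\Lambda_b(x)\big]\le C\qquad\text{for all }x.\tag{8}$$

If $b\ge|x|$, Anderson's inequality gives $\Lambda_b(x)\ge\log b-1$. The summand is then at most $1+\log(2\max(|x|,\eta)/b)$. The positive parts of these terms have a bounded sum over dyadic $b\ge\max(|x|,\eta)$.

If $b<|x|$, we use $\mathbb E\log|1+a\Gamma_1|\ge-Ca$ for $a>0$. To verify this, note that the logarithm is at least $-2a|\Gamma_1|$ when $a|\Gamma_1|\le1/2$. On the remaining range, the density of $1+a\Gamma_1$ is at most $Ca$, and $\log|y|$ is locally integrable. Since $\eta\le b$, the summand is at most $b^2+Cb/|x|$. These terms also have a bounded sum, which proves (8).

Let $Z'$ be an independent copy of $Z$, and let $b$ be uniform on $\mathcal B$. Then $\sqrt{1-b^2}Z+bZ'$ has the law of $Z$. Jensen's inequality conditional on $Z$, together with (8), gives
$$\mathbb E\prod_i|Z_i|\ge e^{-Cm/K}\,\mathbb E\prod_i(|Z_i|+\eta).$$
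With (6) and (7), we obtain $P\ge(2t/\pi)^me^{-Cm/K-1/\eta^2}$, which suffices.

*Proof of (b).* We have $\Sigma\succeq\eta^2\Pi$ for a projection $\Pi$ of rank at least $(1-\varepsilon)m$. For large $m$, restricted invertibility gives a set $S$ of at least $(1-3\varepsilon)m$ indices with $\Sigma_S\succeq c_0I$, where $c_0=\eta^2\varepsilon^2/2$.

Write $U_S=\sqrt{c_0}\,\Gamma_S+U'$ with independent Gaussian summands. Given $(U',Z)$, the events $|U_i|\le|Z_i|\tan\phi$, $i\in S$, are independent. Their conditional probabilities satisfy $q_i\le|Z_i|\tan\phi/\sqrt{c_0}$ and $\mathbb Eq_i=\lambda/m$. Therefore
$$\mathbb E\prod_{i\in S}(1-q_i)\ge\mathbb Ee^{-\sum q_i}-\mathbb E\sum q_i^2\ge e^{-\lambda}-\frac{m\tan^2\phi}{c_0}.$$
The last term tends to zero as $m\to\infty$. By a union bound, the indices outside $S$ cost at most $3\varepsilon$. ∎

### C.2 Proof of Theorem 2.3

**Step 1: Normalization.** By Lemma B.3, it suffices to prove confusability. If $Nm<d$, take $g_0$ orthogonal to all directions and $g_\pm=-g_0$.

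Otherwise, note that the $q$-confusable dictionaries form a closed set, because the sphere is compact and there are finitely many reports and exceptional sets. We may thus assume that any $d$ directions are independent. Confusability is preserved by a common invertible linear map and by positive rescaling of directions. By Forster's theorem, we may assume that all directions are unit vectors and
$$\frac1{N^2}\sum_{w,w'}\|A^{(w)\top}A^{(w')}\|_F^2=\frac{m^2}d.\tag{9}$$

**Step 2: A random plane.** Let $u,v\sim N(0,I_d)$ be independent. Set $g_0=-u$ and $g_\pm=u\cos\phi\pm v\sin\phi$, so that $g_++g_-+2\cos\phi\,g_0=0$. Let $X$ be the fraction of workers with $\sigma_w(g_+)=\sigma_w(g_-)$. Let $X_\pm$ be the fractions with $\sigma_w(g_0)=\sigma_w(g_\pm)$.

Take $\Sigma=A^{(w)\top}A^{(w)}$. Up to null sets, the event counted by $X$ is that of Lemma C.1(b). After rotating $(u,v)$ by $\pm\phi/2$, the event counted by $X_\pm$ is that of Lemma C.1(a), with $t=\tan(\phi/2)$.

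Put $\theta=(\kappa/2m)^m$ and fix $\lambda\in(\kappa,\ln2)$. Choose $\varepsilon$ so that
$$(1-\varepsilon)(e^{-\lambda}-4\varepsilon)>\tfrac12,\qquad\lambda e^{-\varepsilon}>\kappa.$$
There are two cases.

- If at most $\varepsilon N$ workers have degenerate $\Sigma$, take $\phi=\pi\lambda/(2m)$. Then $\mathbb EX>1/2$ and $\mathbb EX_\pm\ge(\lambda e^{-\varepsilon}/2m)^m>\theta$.
- Otherwise take $\phi=\pi/(6m)$. A union bound gives $\mathbb EX\ge2/3$. For large $m$, we also have $\mathbb EX_\pm\ge\varepsilon(2m)^{-m}>\theta$.

In both cases the gaps are bounded below in terms of $m$ and $\kappa$ alone.

**Step 3: Concentration.** For each of the three fractions, the covariance of two workers' indicators is a continuous function of the Gram matrix of their $2m$ directions. It vanishes when the off-diagonal block vanishes. By compactness, for each $\iota>0$ it is at most $\iota+C(\iota,m,\kappa)\|A^{(w)\top}A^{(w')}\|_F^2$.

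By (9), the three variances tend to zero as $d\to\infty$, uniformly over dictionaries. For $d\ge d_0(m,\kappa)$, Chebyshev's inequality gives a realization with $X\ge1/2$ and $X_\pm\ge\theta$, in which no direction is orthogonal to $g_0$ or $g_\pm$.

**Step 4: The report.** Choose $q_0=\lceil(1-\theta)N/2\rceil$ of the workers counted by $X$. Report $\sigma_w(g_+)$ for them and $\sigma_w(g_0)$ for everyone else. Then $g_0$ mismatches at most $q_0$ workers.

Because $g_++g_-+2\cos\phi\,g_0=0$, no chosen worker is counted by $X_\pm$. Each of $g_\pm$ therefore mismatches at most $N-q_0-\theta N\le q_0$ workers. Normalizing the three vectors shows that the dictionary is $q_0$-confusable. ∎

## Appendix D Proof of Convergence Rates (Theorem 2.5)

**Step 1: Tracking.** Let $\bar A$ bound the lengths of all directions. Fix an honest pair $(w,i)$ with direction $a$, and let $e_n=y_n^{(w)}(i)-a^\top\nabla f(x_n)$. Let $I_n$ indicate its arrival, and put $p=\beta/(Nm)$. Since $\|x_{n+1}-x_n\|\le\alpha$,
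$$e_{n+1}=(1-\beta I_n)e_n+\beta I_n(\zeta_n+b_n')+d_n,\qquad|b_n'|\le B+\bar AL\alpha\tau,\quad|d_n|\le\bar AL\alpha.$$

Split the solution by linearity. The noise part $\nu_n$ satisfies $\mathbb E\nu_{n+1}^2\le(1-p)\mathbb E\nu_n^2+p\beta\varsigma^2$, so $\mathbb E|\nu_n|\le\varsigma\sqrt\beta$. The weights multiplying the terms $b_k'$ sum to at most $1$. Finally, $\mathbb E\prod_{j=k}^{n-1}(1-\beta I_j)=(1-p)^{n-k}$. Hence
$$\mathbb E|e_n|\le(1-p)^n\bar A\|\nabla f(x_0)\|+\varsigma\sqrt\beta+B+\bar AL\alpha(\mathbb E\tau+1/p).\tag{10}$$

**Step 2: Descent.** Let $g=\nabla f(x_n)$ and $\mathcal E_n=\frac m{\epsilon^2N}\sum|e_n|$, where the sum is over honest pairs. Suppose $\|g\|>\mathcal E_n$.

An honest worker with a wrong sign is either exceptional in Assumption 3(ii), or has an error of at least $\epsilon\|g\|/m$. There are at most $2\epsilon N+\epsilon N$ such workers. Thus $g/\|g\|\in C_r(\operatorname{sign}y_n)$, and the margin applies. When $\|g\|\le\mathcal E_n$, we use $\|\Psi\|\le1$ instead. In both cases,
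$$\langle\Psi(\operatorname{sign}y_n),g\rangle\ge\mu\|g\|-2\mathcal E_n.$$

**Step 3: Summation.** Smoothness gives
$$f(x_{n+1})\le f(x_n)-\alpha\mu\|\nabla f(x_n)\|+2\alpha\mathcal E_n+L\alpha^2/2.$$
Sum over $n<T$, take expectations, and apply (10). The theorem follows from $\alpha\le\beta\le1$ and $\|\nabla f(x_0)\|^2\le2L(f(x_0)-\inf f)$. ∎

## Appendix E Proof of Efficient Decoding (Theorem 2.7)

Searching a spectrally chosen subspace of bounded dimension is an idea from agnostic learning [4]. Step 1 is a greedy argument in the style of [8]. Set
$$\eta=\gamma/4,\qquad\vartheta=\eta^4/(64m^2),\qquad D=8/\eta^2,\qquad k=\lceil361D/(\eta\vartheta)^2\rceil.$$
If $d\le k$, Lemma A.1 gives a regular dictionary whose size is bounded in terms of $m$ and $\gamma$, and we tabulate its hull decoder. Assume now that $d>k$.

**Step 1: An inner dictionary.** Draw $J_0$ independent uniformly random orthonormal frames $Q_i\in\mathbb R^{k\times m}$. The probability that a frame gives the same signs to unit vectors $u,u'$ is a function of $\delta(u,u')$. By a union bound over its columns, this function is $m$-Lipschitz. By Lemma A.1, with $J_0=O(k\eta^{-4}\log m)$ we can fix frames whose empirical frequencies are uniformly within $\eta^2/16$ of it.

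For an inner report $s$, let $\operatorname{agr}_s(u)$ be the fraction of frames on which $u$ matches $s$. We claim that there is an orthogonal projection $P_s$ of rank at most $D$ such that, for unit $u,u'$,
$$\|P_s(u-u')\|\le\vartheta\quad\Longrightarrow\quad|\operatorname{agr}_s(u)-\operatorname{agr}_s(u')|\le\eta.\tag{11}$$

Encode reports as normalized one-hot vectors, so that inner products are agreement fractions. Write $\mathbf s$ for the code of $s$, and $\mathbf x_u$ for the code of the signs of $u$.

Start with $P_s=0$. While (11) fails, choose a violating pair $u_j,u_j'$ and add both vectors to the range of $P_s$. Order the pair so that $F_j=\mathbf x_{u_j}-\mathbf x_{u_j'}$ satisfies $\langle\mathbf s,F_j\rangle>\eta$.

Any previously added vector $y$ has $|\langle y,u_j-u_j'\rangle|\le\vartheta$, and hence $|\delta(y,u_j)-\delta(y,u_j')|\le\sqrt\vartheta$. It follows that, for $i<j$,
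$$|\langle F_i,F_j\rangle|\le2m\sqrt\vartheta+\eta^2/4=\eta^2/2.$$
Also $\|F_j\|^2\le2$. After $t$ steps, we thus have $t^2\eta^2<\|\sum_jF_j\|^2\le2t+t^2\eta^2/2$. So $t<4/\eta^2$, which proves the claim. We store all the projections $P_s$ in a table whose size depends only on $m$ and $\gamma$.

**Step 2: The full dictionary.** Let $G_1,\dots,G_J\in\mathbb R^{k\times d}$ have independent $N(0,1/k)$ entries, where $J=\lceil Cd(\gamma^{-2}\log m+\log k)\rceil$. Worker $(j,i)$ receives $\sqrt k\,G_j^\top Q_i$.

For fixed $i$, these matrices are independent and standard Gaussian. Apply Lemma A.1, average over $i$, and use Markov's inequality. The dictionary is then $(\gamma/8)$-regular with probability at least $0.9$.

With probability at least $0.9$, the following also hold for all unit $g$ and all $O\in\mathbb R^{d\times k}$ with orthonormal columns:
$$\frac1J\sum_jG_j^\top G_j\preceq4I,\qquad\frac1J\sum_j\big|\|G_jg\|-1\big|\le\frac5{\sqrt k},\qquad\frac1J\sum_j\|G_jO\|_{\rm op}^2\le16.\tag{12}$$

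The first bound is the operator norm estimate for the stacked matrix.

For fixed $g$, the second average has mean at most $\sqrt{2/k}$. It exceeds its mean by $k^{-1/2}$ with probability at most $e^{-J/2}$. Take a union bound over a $k^{-1/2}$-net of size at most $(3\sqrt k)^d$, and extend to all $g$ using the first bound.

For fixed $O$, the square root of the third average has mean at most $\sqrt5$. It exceeds $3$ with probability at most $e^{-Jk/4}$. Take a union bound over a Frobenius $\frac12$-net of size at most $(5\sqrt k)^{dk}$, and again extend using the first bound.

Fix a realization with all these properties.

**Step 3: Dimension reduction.** Given a report $s$, look up the projection $P_j$ for each block $j$. Form
$$M=\frac1J\sum_jG_j^\top P_jG_j,$$
and let $V$ be the span of its top $k$ eigenvectors. By (12), $M\preceq4I$ and
$$\operatorname{tr}(O^\top MO)=\frac1J\sum_j\|P_jG_jO\|_F^2\le16D.$$
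So all eigenvalues on $V^\perp$ are at most $16D/k$.

Let $g,g'$ be unit vectors with $\|P_V(g-g')\|\le k^{-1/2}$. Then $(g-g')^\top M(g-g')\le81D/k$. Consequently, the average over $j$ of
$$\|P_jG_j(g-g')\|+\big|\|G_jg\|-1\big|+\big|\|G_jg'\|-1\big|$$
is at most $19\sqrt{D/k}\le\eta\vartheta$. This quantity exceeds $\vartheta$ on at most a fraction $\eta$ of the blocks. On the other blocks, (11) applies to the normalizations of $G_jg$ and $G_jg'$. The fractions of workers on which $g$ and $g'$ match $s$ therefore differ by at most $2\eta=\gamma/2$.

**Step 4: Search.** Take a $k^{-1/2}$-net of the unit ball of $V$ and a unit vector $e\perp V$. Keep a net point $p$ if both vectors $p\pm\sqrt{1-\|p\|^2}\,e$ lie in $C_{r_m-\gamma/2}(s)$. If no point is kept, output $0$. Otherwise let $v$ be the point of least norm in the convex hull of the kept points, and output $v/\|v\|$.

Each kept point lies in $\operatorname{conv}C_{r_m-\gamma/2}(s)$. Theorem 2.1(a) therefore gives $\|v\|\ge\gamma/(4m)$. If $g\in C_{r_m-\gamma}(s)$, then by Step 3 the net point nearest to $P_Vg$ is kept. Since $v\in V$,
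$$\langle v/\|v\|,g\rangle\ge\|v\|-k^{-1/2}\ge\gamma/(8m).$$

The number of workers is $JJ_0\le(m/\gamma)^{O(1)}d$. Forming $M$ takes $C(m,\gamma)d^3$ operations. The size of the net depends only on $m$ and $\gamma$, and each membership test takes $O(Nmd)$ operations. ∎
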